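\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,cite}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ICA}{\mathsf{ICA}}
\newcommand{\ICACP}{\mathsf{ICA\text{-}CP}}
\newcommand{\poly}{\mathrm{poly}}

\title{Truthful Near-Optimal Allocation of Indivisible Items\\ with Concave-Additive Valuations of Small Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valuation is \emph{concave additive} if it is a non-decreasing concave function of an additive utility. Kell and Sun showed that welfare for such valuations can be approximated within their local curvature. We study the problem when both the utilities and the concave functions are private. For $n$ agents whose local curvature is at most $1+\poly(\epsilon/\log n)$, we give \emph{a mechanism that is exactly truthful in expectation, runs in expected polynomial time, and obtains a $1-\epsilon$ fraction of the optimal welfare}. This covers budget-additive agents whose bids are at most a $\poly(\epsilon/\log n)$ fraction of their budgets, with a single copy of each item. The mechanism is based on item-wise convex rounding, and we show that this method needs a polylogarithmic condition: if the budget-to-bid ratio is only guaranteed to be $o(\log n)$, then every such rounding scheme has welfare guarantee $o(1)$. Our main tool is a polynomial convergence rate for Neyman's theorem on the pivotal player of a weighted majority game. Under the same curvature condition, we also give a truthful-in-expectation mechanism without money that obtains a $(1-\epsilon)/e$ fraction of the optimal Asymmetric Nash Welfare, measured on expected values.
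\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{Indivisible Allocation with Concave-Additive Valuations} ($\ICA$), there are $n$ agents and $m$ items. Agent $i$ has a utility $u_{i,j}\ge 0$ for each item $j$ and a non-decreasing concave function $v_i$ with $v_i(0)=0$. She values a bundle $A$ at $v_i(\sum_{j\in A}u_{i,j})$, and we want disjoint bundles of maximum total value. Kell and Sun~\cite{KS} introduced this problem together with a parameter $\mu_i\ge1$, the \emph{local curvature}, which measures how far $v_i$ can rise above a secant that is one item wide. They gave a $(1+\epsilon)\max_i\mu_i$-approximation and a matching integrality gap. Thus nearly optimal allocations are easy to find when the curvature is close to $1$, provided that the valuations are known.

Usually they are not known. They are reported by the agents, who will misreport if it helps them. This paper asks whether small curvature still permits nearly optimal welfare when the allocation must be computed by a truthful mechanism.

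\vspace{3mm}
\noindent\emph{Motivation and Background.}
Concave-additive valuations come from advertising markets~\cite{DJ}, where the bids and the budgets are supplied by the advertisers themselves. The basic example is the \emph{budget-additive} function $v_i(z)=\min(z,c_i)$. For this function, small curvature is the familiar assumption that bids are small compared with budgets.

Small bids do not by themselves settle the incentive problem. The VCG mechanism needs an exactly optimal allocation, and finding one remains strongly NP-hard (Section~\ref{subsec:curv}). One can run VCG on the fractional relaxation and round the result, but the rounding loss of an agent then depends on her report, so the mechanism is only approximately truthful. The posted-price mechanisms for submodular valuations~\cite{Dob,AS,AKS,RS} are truthful, but their guarantees do not approach the optimum.

A more promising method is the \emph{convex rounding} of Dughmi, Roughgarden and Yan~\cite{DRY}. One fixes a randomized rounding scheme and chooses the fractional solution that maximizes the expected welfare \emph{after} rounding. This is always truthful in expectation, and it is tractable when the expected welfare is concave in the fractional solution. Their Poisson scheme is concave for coverage valuations and sums of matroid rank functions, and obtains a $1-1/e$ fraction of the optimum. It is not concave for budget-additive valuations.

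\vspace{3mm}
\noindent\emph{Extension to Nash Welfare Maximization.}
A concave rounding scheme is also useful when payments are forbidden. It turns a market of indivisible items into a market of divisible items with concave valuations. This makes available the partial allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG}, which approximates Nash welfare with arbitrary agent weights.

\subsection{Contributions and Techniques}

We state our assumption in terms of the slope of $v_i$. Let $w_i=\max_j u_{i,j}$, and write $v_i'$ for the right derivative.

\begin{definition}
\label{def:flat}
Agent $i$ is \emph{$K$-flat} if $v_i'(0)<\infty$ and $v_i'(z)\ge(1-1/K)\,v_i'(0)$ for all $0\le z<Kw_i$.
\end{definition}

Beyond $Kw_i$ the concave function is unrestricted, and it need not be differentiable. A budget-additive agent is $K$-flat if every bid is at most $c_i/K$. Any agent with $\mu_i\le1+1/(7K^3)$ is $K$-flat (Lemma~\ref{lem:curv}).

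\subsubsection{A Near-Optimal Truthful Mechanism}

\begin{theorem}
\label{thm:main}
For every $n\ge2$ and $\epsilon\in(0,1)$ there is an integer $K=O(\epsilon^{-40}\log^{10}n)$ with the following property. There is a mechanism for $\ICA$ with $n$ agents, whose valuations and reports are $K$-flat, that
\begin{enumerate}
\item[(i)] is truthful and individually rational in expectation;
\item[(ii)] has expected welfare at least $1-\epsilon$ times the optimum of the assignment convex program;
\item[(iii)] runs in expected time polynomial in the binary input length and in $1/\epsilon$.
\end{enumerate}
\end{theorem}

There is no error term in the incentive guarantee. The value of $K$ does not depend on the number of items, on the spread of an agent's utilities, or on how the values of different agents compare. We are not aware of an earlier efficient truthful mechanism whose guarantee tends to $1$ in this setting, even for budget-additive agents. We have not optimized the exponents.

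Our rounding scheme has two main steps. First, a fraction $x_{i,j}$ becomes a probability proportional to $x_{i,j}^{1-\lambda}$, where $\lambda\approx\epsilon/\log n$. This loses an $O(\epsilon)$ fraction of the welfare and adds a little concavity in every coordinate. Second, every item is kept with a \emph{common random} probability $P$, which is usually close to $1$. This smooths the kinks of $v_i$. We must show that the convexity left after the second step is small enough to be cancelled by the first.

The difficulty is that the utility of a random bundle need not have a smooth distribution. It can be concentrated near a lattice, and this can happen at many scales at once. We avoid describing that distribution. Instead, we observe that each row of the Hessian records \emph{which} item exhausts a budget when the items arrive in random order. If that item were chosen in proportion to its utility, then the Hessian would be a negative semidefinite matrix of rank one, up to a small error. Neyman~\cite{Ney} proved that this proportionality holds in the limit of small weights. We need a polynomial rate, and since we do not know a reference for one, we prove the following.

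\begin{theorem}
\label{thm:pivot}
Let $u_1,\dots,u_m\in(0,w]$ have sum $U$, and let $0<t<U$. Order the items uniformly at random, and let $\pi_k$ be the probability that $k$ is the first item at which the running sum reaches $t$. Then
\[
\sum_{k=1}^m\Big|\pi_k-\frac{u_k}{U}\Big|=O\bigg(\Big(\frac{w}{\min(t,U-t)}\Big)^{1/10}\bigg).
\]
\end{theorem}

One more obstacle remains. Exact truthfulness requires sampling from the exact optimum, whereas we can only approximate the objective. We show that the optimum can be located to accuracy $\delta$ in time roughly proportional to $\delta^{-1/2}$. A sampler needs this accuracy only with probability proportional to $\delta$, so its expected running time is polynomial.

\subsubsection{A Limit of Item-Wise Convex Rounding}

The dependence of $K$ on $n$ is inherent in this type of rounding. An \emph{item-wise scheme} for $n$ agents is a distribution over non-decreasing concave functions $\phi:[0,1]\to[0,1]$ such that $\phi(0)=0$, and $\sum_{i=1}^n\phi(x_i)\le1$ whenever $\sum_{i=1}^n x_i\le1$. The scheme draws $\phi$ once. Then, independently for each item $j$, it gives $j$ to agent $i$ with probability $\phi(x_{i,j})$. Poisson rounding has this form, and so do the two steps described above.

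\begin{theorem}
\label{thm:barrier}
Let $n\ge2$ and $K\ge1$ be integers. Suppose that an item-wise scheme for $n$ agents makes the expected value concave in $x$ for every budget-additive agent whose bids are at most $1/K$ of her budget, on any number of items. Then its welfare guarantee for such agents is $O((K/\log n)^{1/3})$.
\end{theorem}

So the best guarantee of a concave item-wise scheme moves from $o(1)$ to $1-o(1)$ as $K$ goes from $o(\log n)$ to $\omega(\log^{10}n)$. This is a statement about the method only. We do not determine whether some other truthful mechanism obtains $1-\epsilon$ with $K$ independent of $n$, and we make no claim about agents of large curvature.

\subsubsection{Nash Welfare Without Money}

\begin{theorem}
\label{thm:nash}
Let $K$ be as in Theorem~\ref{thm:main}, and let the agents have public weights $\eta_i>0$ that sum to $1$. For non-zero $K$-flat valuations and reports, there is a truthful-in-expectation mechanism without payments whose allocation $(A_1,\dots,A_n)$ satisfies
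\[
\prod_i\Big(\E\, v_i\big(\textstyle\sum_{j\in A_i}u_{i,j}\big)\Big)^{\eta_i}\ \ge\ \displaystyle\frac{1-\epsilon}{e}\,\prod_i v_i\big(\textstyle\sum_j u_{i,j}\hat x_{i,j}\big)^{\eta_i}
\]
for every fractional assignment $\hat x$. Its expected running time is polynomial in the input length, $1/\epsilon$ and $1/\min_i\eta_i$.
\end{theorem}

The objective here is the Nash welfare of the expected values. This is a weaker notion than the Nash welfare of the realized allocation, which is the objective in~\cite{KS}.

\subsection{Related Work}

Without incentives, budget-additive welfare with bid-to-budget ratio $\beta$ can be approximated to a $1-\beta/4$ fraction~\cite{CG}, and Kell and Sun~\cite{KS} extend this to all concave functions. With incentives, deterministic maximal-in-range mechanisms for general budget-additive agents face strong lower bounds~\cite{BDF}. For submodular agents, Assadi, Kesselheim and Singla~\cite{AKS} give a universally truthful $O((\log\log m)^2)$-approximation using demand queries, improving on~\cite{Dob,AS}. See Rubinstein and Singla~\cite{RS} for recent progress in this line. With value queries alone, no efficient truthful-in-expectation mechanism has a constant ratio for all submodular valuations~\cite{DV}.

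Truthful mechanisms with ratio $1-\epsilon$ are known when the items are identical~\cite{DD} or come in many copies~\cite{APTT,LS}. In those results the supply of each good is large. In ours the supply is one, and it is the demand of each agent that is large.

We borrow several ideas. Optimizing over a fixed set of lotteries is the maximal-in-distributional-range principle~\cite{LS,DD}. Convex rounding, and exact sampling by successive refinement, are from~\cite{DRY}, the closest work to ours. Dobzinski, Fu and Kleinberg~\cite{DFK} discard items with a fixed probability to obtain truthfulness. On a single item, our first step selects agents in proportion to a power of their bids, which is a known soft-maximum rule~\cite{EMMZ}. The link between derivatives of a multilinear extension and pivotal probabilities goes back to Owen~\cite{Owen}. Approximating a concave function with about $\delta^{-1/2}$ linear pieces is classical (see, e.g.,~\cite{MS}). Theorem~\ref{thm:nash} applies the mechanism of~\cite{CGG} to our rounding scheme.

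\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the model and relates flatness to local curvature. Section~\ref{sec:mech} defines the mechanism and proves Theorems~\ref{thm:main} and~\ref{thm:pivot}. Section~\ref{sec:barrier} proves Theorem~\ref{thm:barrier}. Section~\ref{sec:apps} treats Nash welfare and piecewise-linear valuations.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Convex Program Formulation and Incentives}

Our benchmark is the assignment convex program
\[
(\ICACP):\qquad \max\ \sum_i v_i\Big(\sum_j u_{i,j}x_{i,j}\Big)\quad\text{subject to}\quad \sum_i x_{i,j}\le1\ \ \forall j,\qquad x\ge0 .
\]
We call its feasible points \emph{fractional assignments}. Its value $\OPT_F$ is at least the optimal integral welfare.

A report consists of non-negative integers $u_{i,j}$ written in binary, and a description of $v_i$ from which the rational number $v_i(z)$ can be computed in polynomial time at any integer $z$. A list of breakpoints is one such description. Each agent maximizes her expected value minus her expected payment. A mechanism is \emph{truthful in expectation} if reporting her true valuation maximizes this quantity, whatever the others report. It is \emph{individually rational in expectation} if that maximum is non-negative.

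All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use Bernstein's inequality: if $L$ is a sum of independent variables, each within $b$ of its mean, then each of the events $\pm(L-\E L)\ge z$ has probability at most $\exp(-z^2/(2\operatorname{Var}L+2bz/3))$. If the summands lie in $[0,w]$ and $\E L=y$, then $\operatorname{Var}L\le wy$. Hence $\Pr[L\ge t]$ for $t>y$, and $\Pr[L\le t]$ for $0<t<y$, are at most
\begin{equation}
\label{eq:bern}
\exp\Big(-\frac{(t-y)^2}{3w\max(t,y)}\Big).
\end{equation}

\subsection{Local Curvature and Flatness}
\label{subsec:curv}

When we consider a single agent we drop the index $i$, and we write $u(A)=\sum_{j\in A}u_j$. The local multiplicative curvature of~\cite{KS} is
\[
\mu=\sup\ \frac{v(z+\theta u_j)}{(1-\theta)v(z)+\theta v(z+u_j)},
\]
where the supremum is over $z\ge0$, $\theta\in(0,1)$ and items with $u_j>0$. An agent who values every bundle at zero is regarded as $K$-flat for every $K$.

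\begin{lemma}
\label{lem:curv}
If $K\ge1$ is an integer and $\mu\le1+1/(7K^3)$, then the agent is $K$-flat.
\end{lemma}

\begin{proof}
Let $\delta=\mu-1$, and let $s_k$ be the slope of the secant of $v$ on $[kw/2,(k+1)w/2]$. Taking $u_j=w$, $z=0$ and $\theta\to0$ gives $v'(0)\le\mu v(w)/w\le\mu s_0$. So $v'(0)$ is finite and $s_0\ge(1-\delta)v'(0)$. Taking $z=kw/2$ and $\theta=1/2$ gives
\[
\tfrac w2(s_k-s_{k+1})=2v(z+\tfrac w2)-v(z)-v(z+w)\le\delta\big(v(z)+v(z+w)\big)\le\delta(k+1)w\,v'(0).
\]
Summing over $k<2K$, we get $s_{2K}\ge(1-\delta(4K^2+2K+1))v'(0)\ge(1-1/K)v'(0)$. By concavity, $v'(z)\ge s_{2K}$ for all $z<Kw$.
\end{proof}

A $K$-flat function is a mixture of budget-additive functions, most of which have large budgets. Let $\nu$ be the measure on $(0,\infty]$ with $\nu((z,\infty])=v'(z)$. Then
\begin{equation}
\label{eq:mix}
v(z)=\int\min(z,c)\,d\nu(c),
\end{equation}
and the budgets $c<Kw$ carry at most a $1/K$ fraction of the mass of $\nu$. Since these are the smallest budgets, every bounded, non-negative, non-decreasing function $f$ satisfies
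\begin{equation}
\label{eq:small}
\int_{c<Kw}f(c)\,d\nu(c)\le\frac1K\int f(c)\,d\nu(c).
\end{equation}

\begin{lemma}
\label{lem:indep}
If the agent is $K$-flat and $L$ is a sum of independent variables in $[0,w]$, then $\E\,v(L)\ge(1-2/\sqrt K)\,v(\E L)$.
\end{lemma}

\begin{proof}
Let $y=\E L$. We claim that $\E\min(L,c)\ge(1-1/\sqrt K)\min(y,c)$ for every $c\ge Kw$. If $y<c/2$, then $(L-c)^+\le(L-y)^2/(4(c-y))$, so $\E(L-c)^+\le wy/(2c)\le y/\sqrt K$. If $y\ge c/2$, then $\E(L-y)^+\le\sqrt{wy}/2\le y/\sqrt K$, and we use $\min(L,c)\ge\min(1,c/y)\min(L,y)$. Now integrate over $c\ge Kw$, and apply \eqref{eq:mix} and \eqref{eq:small} with $f(c)=\min(y,c)$.
\end{proof}

Flatness does not make exact optimization easy. Take a \textsc{3-Partition} instance with $n$ bins of size $B$ and largest number $w$. Create one item per number, with that number as its utility for all $n$ agents. Give each agent budget $B+Kw$ and $K$ private items of utility $w$. The agents are $K$-flat, and welfare $n(B+Kw)$ is attainable exactly when the partition exists.

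\section{A Truthful Mechanism for $\ICA$}
\label{sec:mech}

\subsection{Mechanism Definition}

Let $C_1\ge1$ be the absolute constant of Lemma~\ref{lem:hessian} below, and set
\[
a=\lceil8/\epsilon\rceil,\qquad \lambda=\frac1{a\lceil\log_2n\rceil},\qquad K=\big\lceil(C_1a^3/\lambda)^{10}\big\rceil=O(\epsilon^{-40}\log^{10}n).
\]
We work over the polytope $X=\{x: x_{i,j}\ge1/(an),\ \sum_ix_{i,j}\le1\}$ and use three functions:
\[
\varphi(z)=n^{-\lambda}z^{1-\lambda},\qquad
\rho(p)=(1-p)\Big(\frac2a+(a^2-1)p^{a-1}\Big),\qquad
S(x)=\exp\Big(-\frac{\|x\|_2^2}{am}\Big).
\]
By concavity, $\sum_i\varphi(x_{i,j})\le n\varphi(1/n)=1$. The function $\rho$ is a probability density on $[0,1]$: it is the mixture of $\mathrm{Beta}(1,2)$ and $\mathrm{Beta}(a,2)$ with weights $1/a$ and $1-1/a$. Its mean is therefore at least $(a-1)/(a+2)\ge1-3/a$.

\begin{algorithm}[ht]
\caption{The rounding scheme $\textsc{Round}(x)$}
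\label{alg:round}
With probability $1-S(x)$, allocate nothing and stop\;
Independently for each item $j$, assign $j$ to agent $i$ with probability $\varphi(x_{i,j})$, and to nobody with the remaining probability\;
Draw one number $P$ with density $\rho$\;
Given $P$, keep each item independently with probability $P$, and discard the others\;
\end{algorithm}

The scheme does not depend on the reports. Line 1 and the lower bound on $x_{i,j}$ are needed only for the running time.

For a set $R$ of items, let $\tilde v_i(R)$ be the expected value to agent $i$ of the part of $R$ that survives Lines 3 and 4. For $q\in[0,1]^m$, let $F_i(q)=\E\,\tilde v_i(R)$, where $R$ contains each $j$ independently with probability $q_j$. Define
\[
V_i(x)=F_i\big(\varphi(x_{i,1}),\dots,\varphi(x_{i,m})\big),\qquad Y_i(x)=S(x)V_i(x).
\]
Then $Y_i(x)$ is the expected value of agent $i$ under $\textsc{Round}(x)$. The mechanism is Algorithm~\ref{alg:mech}. When all valuations are zero, its first two lines are replaced by the empty allocation.

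\begin{algorithm}[ht]
\caption{Truthful $(1-\epsilon)$-approximation for $K$-flat agents}
\label{alg:mech}
Let $x^*$ maximize $\sum_iY_i(x)$ over $X$, for the reported valuations\;
Output an allocation $A$ drawn from $\textsc{Round}(x^*)$\;
\For{each agent $i$}{
Repeat Lines 1 and 2 with the valuation of $i$ replaced by zero, obtaining a hypothetical allocation $A^{-i}$\;
Charge $i$ the reported welfare of the others in $A^{-i}$ minus their reported welfare in $A$\;
}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Truthfulness and Welfare}

\begin{lemma}
\label{lem:truth}
Algorithm~\ref{alg:mech} is truthful and individually rational in expectation, and its expected payments are non-negative.
\end{lemma}

\begin{proof}
This is the VCG argument. Compute $Y_i$ from the true valuation of $i$, and $Y_k$ for $k\ne i$ from the reports. The expected payment of $i$ is $\max_x\sum_{k\ne i}Y_k(x)-\sum_{k\ne i}Y_k(x^*)\ge0$. Her expected utility is $\sum_kY_k(x^*)-\max_x\sum_{k\ne i}Y_k(x)$, where the first term is read as $0$ if the allocation is the empty one. The second term does not depend on her report. A truthful report maximizes the first term and makes the difference non-negative.
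\end{proof}

\begin{lemma}
\label{lem:welfare}
For every fractional assignment $\hat x$ there is $x\in X$ such that every $K$-flat agent $i$ has $Y_i(x)\ge(1-\epsilon)\,v_i(\sum_ju_{i,j}\hat x_{i,j})$.
\end{lemma}

\begin{proof}
Let $x_{i,j}=(1-1/a)\hat x_{i,j}+1/(an)$. Since $n^{-\lambda}\ge2^{-1/a}\ge1-1/a$, we have $\varphi(x_{i,j})\ge(1-1/a)^2\hat x_{i,j}$. Since $\|x\|_2^2\le m$, we have $S(x)\ge1-1/a$. Given $P$, and given that Line 1 does not stop the rounding, agent $i$ receives each item $j$ independently with probability $P\varphi(x_{i,j})$. Now apply Lemma~\ref{lem:indep} with $K\ge a^2$, and use $v_i(\theta z)\ge\theta v_i(z)$ for $\theta\in[0,1]$. The resulting factor is at least $(1-1/a)^3(1-2/a)\,\E P\ge1-8/a\ge1-\epsilon$.
\end{proof}

The rest of the section shows that the mechanism can be run efficiently.

\subsubsection{The Pivotal Item}

We now prove Theorem~\ref{thm:pivot}. Call the first item at which the running sum reaches $t$ the \emph{pivot}. We begin with thresholds far from $0$ and $U$.

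\begin{lemma}
\label{lem:central}
If $U=1$, all weights are at most $\beta$, and $t\in[1/4,3/4]$, then $\sum_k|\pi_k-u_k|=O(\beta^{0.1})$.
\end{lemma}

The idea is to let a set of items arrive slightly earlier. The rate at which this advances the crossing time is the probability that the set contains the pivot. On the other hand, advancing two sets of small items has almost the same effect if it moves the same total weight by the same average amount. We compare sets in this way one scale at a time.

\begin{proof}
We may assume that $\beta$ is below any fixed constant. Generate the order from independent standard normal arrival times $Z_k$. For $h\in\R^m$, let item $k$ arrive at time $Z_k-h_k$ instead, and let $T(h)$ be the arrival time of the pivot. Fix a function $\psi$ whose derivative equals $1$ on $[-2,2]$, equals $0$ outside $[-3,3]$, and is linear in between. For a set $A$ of items, define
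\[
\tilde\pi(A)=\E\big[\psi'(T(0))\,\one[\text{the pivot is in }A]\big],
\]
and write $\tilde\pi_k=\tilde\pi(\{k\})\le\pi_k$. The weight that has arrived by a fixed time has variance at most $\beta$, and its mean is below $0.03$ at time $-2$ and above $0.97$ at time $2$. Chebyshev's inequality gives $\Pr[|T(0)|>2]=O(\beta)$. Therefore
\begin{equation}
\label{eq:trunc}
\sum_k|\pi_k-\tilde\pi_k|=1-\tilde\pi([m])=O(\beta).
\end{equation}

\emph{Step 1: advancing one set.} We claim that for every set $A$ and every $\theta\ge0$,
\begin{equation}
\label{eq:shift}
\big|\E\psi(T(0))-\E\psi(T(\theta\one_A))-\theta\tilde\pi(A)\big|\le\theta^2\Big(1+\sqrt{\min(|A|,m-|A|)}\Big).
\end{equation}
Almost surely, $s\mapsto T(s\one_A)$ is continuous and piecewise linear, with slope $-1$ when the pivot is in $A$ and slope $0$ otherwise. So the difference of the two expectations is $\int_0^\theta\tilde\pi^s(A)\,ds$, where $\tilde\pi^s$ is defined like $\tilde\pi$ from the times $Z-s\one_A$. The total variation distance between $Z$ and $Z+h$ is at most $\|h\|_2$, so $|\tilde\pi^s(A)-\tilde\pi(A)|\le s\sqrt{|A|}$. Alternatively, delay all items by $s$. This preserves the pivot, changes $\psi'(T)$ by at most $s$, and produces the times $Z+s\one_{[m]\setminus A}$. Hence also $|\tilde\pi^s(A)-\tilde\pi(A)|\le s+s\sqrt{m-|A|}$, and \eqref{eq:shift} follows.

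\emph{Step 2: one scale.} For $r\ge0$, define
\[
Q_r=\{k:u_k\le2^{-r}\beta\},\qquad B_r=Q_r\setminus Q_{r+1},\qquad m_r=u(Q_r).
\]
Let $r^*\ge1$ be the first index with $m_{r^*}<\beta^{0.1}$. Fix $r<r^*$ and write $b=2^{-r}\beta$, so that $m_r\ge b^{0.1}$. We claim that there is $e_r=O(b^{0.1})$ such that
\begin{equation}
\label{eq:scale}
\Big|\tilde\pi(A)-\frac{u(A)}{m_r}\,\tilde\pi(Q_r)\Big|\le e_r\qquad\text{for all }A\subseteq B_r .
\end{equation}

Set $\theta=b^{0.6}$, $\gamma=b^{0.7}$ and $\theta'=\theta u(A)/m_r$. Consider $h=\theta\one_A$ and $h'=\theta'\one_{Q_r}$. Both vectors vanish outside $Q_r$ and have entries in $[0,\theta]$, and $\sum_ku_kh_k=\sum_ku_kh'_k$. Fix $s\in[-3,3]$. If $T(h)\le s<T(h')-\gamma$, then less weight has arrived by time $s+\gamma$ under $h'$ than by time $s$ under $h$. Items outside $Q_r$ can only contribute in the opposite direction, so
\[
\Xi=\sum_{k\in Q_r}u_k\big(\one[Z_k\le s+\gamma+h'_k]-\one[Z_k\le s+h_k]\big)<0 .
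\]
Let $\Phi$ be the normal distribution function. Taylor expansion at $s$ gives
\[
\E\,\Xi=\Phi'(s)\sum_{k\in Q_r}u_k(\gamma+h'_k-h_k)+O(m_r\theta^2)=\Phi'(s)m_r\gamma+O(m_r\theta^2)=\Omega(m_r\gamma),
\]
because $\theta^2/\gamma=b^{0.5}$ is small. The summands of $\Xi$ are independent and at most $b$ in absolute value, and $\operatorname{Var}\Xi=O(bm_r\theta)$. Bernstein's inequality gives
\[
\Pr[\Xi<0]\le\exp\Big(-\Omega\Big(\frac{m_r\gamma^2}{b\theta}\Big)\Big)\le\exp(-\Omega(b^{-0.1}))=O(\gamma).
\]
We also have
\[
\psi(T(h'))-\psi(T(h))\le\gamma+\int_{-3}^3\one[T(h)\le s<T(h')-\gamma]\,ds,
\]
so $\E\psi(T(h'))-\E\psi(T(h))\le O(\gamma)$. The argument is symmetric in $h$ and $h'$, so the same bound holds for the absolute value.

Now apply \eqref{eq:shift} to $(A,\theta)$ and to $(Q_r,\theta')$. Since $U=1$, we have $|A|\le2/b$ and $m-|Q_r|\le1/b$. Thus $|\theta\tilde\pi(A)-\theta'\tilde\pi(Q_r)|=O(\gamma+\theta^2b^{-0.5})=O(b^{0.7})$. Dividing by $\theta$ proves \eqref{eq:scale}.

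\emph{Step 3: all scales.} The errors decrease geometrically, so their sum $e_*=\sum_{r<r^*}e_r$ is $O(\beta^{0.1})$. Let $\alpha_r=\tilde\pi(Q_r)/m_r$. Apply \eqref{eq:scale} to the items $k\in B_r$ with $\tilde\pi_k>\alpha_ru_k$, and then to the other items of $B_r$. This gives $\sum_{k\in B_r}|\tilde\pi_k-\alpha_ru_k|\le2e_r$. Applying \eqref{eq:scale} to $A=B_r$ gives $|\alpha_{r+1}-\alpha_r|\le e_r/m_{r+1}$ whenever $r+1<r^*$. Hence
\[
\sum_{r<r^*}u(B_r)\,|\alpha_r-\alpha_0|\le\sum_{l<r^*-1}\frac{e_l}{m_{l+1}}\sum_{r>l}u(B_r)\le e_*.
\]
By \eqref{eq:trunc}, $\alpha_0=1-O(\beta)$. Together these bounds show that
\[
\sum_{k\notin Q_{r^*}}|\pi_k-u_k|\le3e_*+O(\beta).
\]
The numbers $\pi_k$ and $u_k$ both sum to $1$, so the items of $Q_{r^*}$ contribute at most $2m_{r^*}+3e_*+O(\beta)$ more. The total is $O(\beta^{0.1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Let $\Delta=\min(t,U-t)$ and $\beta=w/\Delta$. We may assume $\beta\le1$. Generate the order from independent uniform times in $[0,1]$. Consider the interval of length $2\Delta/U$ at the start of $[0,1]$ if $t\le U/2$, and at its end otherwise. Let $J$ be the set of items that arrive in this interval, and let $\pi^J_k$ be the probability that $k$ is the pivot given $J$.

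The weight $u(J)$ has mean $2\Delta$ and variance at most $2\Delta w$. So $4\Delta/3\le u(J)\le4\Delta$ with probability $1-O(\beta)$. In that case the pivot is the pivot of a uniformly random order of $J$ with threshold $\Delta$ (if $t\le U/2$) or $u(J)-\Delta$ (otherwise). This threshold lies between $u(J)/4$ and $3u(J)/4$. Lemma~\ref{lem:central} and the triangle inequality give
\[
\sum_k\Big|\pi_k^J-\one[k\in J]\frac{u_k}{2\Delta}\Big|\le O(\beta^{0.1})+\Big|1-\frac{u(J)}{2\Delta}\Big| .
\]
For every other $J$, the same bound holds with $2$ in place of $O(\beta^{0.1})$. The last term has expectation $O(\sqrt\beta)$. Since $\E\pi_k^J=\pi_k$ and $\Pr[k\in J]=2\Delta/U$, taking expectations proves the theorem.
\end{proof}

\subsubsection{Concavity}

Fix one agent, and ignore the items for which her utility is zero. For a set $R$ and distinct $j,k\in R$, define
\[
D_j(R)=\tilde v(R)-\tilde v(R\setminus\{j\}),\qquad H_{j,k}(R)=D_j(R\setminus\{k\})-D_j(R),\qquad H_{j,j}(R)=0.
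\]
The matrix $H(R)$ is symmetric. We will show that it is almost positive semidefinite.

Let $\chi(p)=p^2\rho(p)$ and $G(p)=\int_0^ps\rho(s)\,ds$. From the formula for $\rho$ we have $\frac2a(1-p)\le\rho(p)\le a^2(1-p)$. Since $(a-1)p^{a-2}(1-p)\le1$, we also have $|\rho'|\le a^2$. Hence, for $p,p'\in[0,1]$,
\begin{equation}
\label{eq:chi}
\chi(p)\le a^2p^2(1-p),\qquad|\chi(p)-\chi(p')|\le2a^2|p^2-p'^2|,\qquad G(p)\ge\frac{p^2}{3a}.
\end{equation}
We also use the fact that every symmetric matrix $M$ and vector $g$ satisfy
\begin{equation}
\label{eq:schur}
|g^\top Mg|\le\sum_jg_j^2\sum_k|M_{j,k}|.
\end{equation}

\begin{lemma}
\label{lem:budget}
Let $v(z)=\min(z,c)$. For every set $R$ and every $g\in\R^R$,
\[
-g^\top H(R)\,g\le3a^3\sum_{j\in R}D_j(R)\,g_j^2 .
\]
For any $K\ge1$, if $c\ge Kw$ then the factor $3a^3$ can be replaced by $O(a^3K^{-0.1})$.
\end{lemma}

\begin{proof}
Fix $j\in R$, and give the items of $R\setminus\{j\}$ independent uniform arrival times in $[0,1]$. Let $L(p)$ be the utility that has arrived by time $p$, and let $L_{-k}(p)$ be the same quantity without item $k$. Let $T_t$ be the first time at which $L(p)\ge t$, or $1$ if there is no such time. The marginal value of $j$ on top of utility $z$ is $\int_{c-u_j}^c\one[z<t]\,dt$. Therefore
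\begin{equation}
\label{eq:D}
D_j(R)=\int_{c-u_j}^c\int_0^1p\rho(p)\Pr[L(p)<t]\,dp\,dt=\int_{c-u_j}^c\E\,G(T_t)\,dt .
\end{equation}
Removing item $k$ increases $\Pr[L(p)<t]$ by $p\cdot\Pr[L_{-k}(p)<t\le L_{-k}(p)+u_k]$. The second factor is the probability that $k$ is the pivot for $t$, given that $k$ arrives at time $p$. Therefore
\begin{equation}
\label{eq:H}
H_{j,k}(R)=\int_{c-u_j}^c\E\big[\chi(T_t)\,\one[k\text{ is the pivot for }t]\big]\,dt .
\end{equation}
There is no pivot if $t\le0$ or $t>u(R\setminus\{j\})$, and $j$ is never the pivot. By \eqref{eq:chi}, $\chi\le3a^3G$. So the entries of row $j$ are non-negative and sum to at most $3a^3D_j(R)$, and the first claim follows from \eqref{eq:schur}.

For the second claim, the first one lets us assume that $K$ exceeds any fixed constant. Let $U=u(R)$. If $U\le c$ then $H(R)=0$, so assume $U>c$ and let $p_*=c/U$. Fix $t\in[c-u_j,c]$, let $U'=U-u_j$, and let $\pi_k$ be the probability that $k$ is the pivot for $t$.

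\emph{The crossing time.} Let $p_0=t/U'$ and $\hat p=\min(p_0,1)$. Since $u_j\le c/K<U/K$, both $p_0$ and $\hat p$ equal $(1\pm O(1/K))p_*$. The variable $L(rp_0)$ has mean $rt$, and $t/w\ge K/2$. So \eqref{eq:bern}, with the substitution $p=rp_0$, gives
\begin{align*}
\E|T_t^2-\hat p^2|&=\int_0^{\hat p}2p\Pr[L(p)\ge t]\,dp+\int_{\hat p}^12p\Pr[L(p)<t]\,dp\\
&\le p_0^2\int_0^\infty2r\exp\Big(-\frac{K(r-1)^2}{6\max(r,1)}\Big)dr=O(p_0^2/\sqrt K).
\end{align*}
Thus $\E|T_t^2-p_*^2|=O(p_*^2/\sqrt K)$. This holds for every $t\in[c-u_j,c]$, so \eqref{eq:chi} and \eqref{eq:D} give
\begin{equation}
\label{eq:time}
\E|\chi(T_t)-\chi(p_*)|=O(a^2p_*^2/\sqrt K),\qquad D_j(R)\ge\frac{u_jp_*^2}{6a}.
\end{equation}

\emph{The pivot.} We claim that
\begin{equation}
\label{eq:who}
\chi(p_*)\sum_{k\in R}\Big|\pi_k-\frac{u_k}U\Big|=O(a^2p_*^2K^{-0.1}).
\end{equation}
Let $y=\min(1,(U-c)/c)$. Then $1-p_*\le y$, so $\chi(p_*)\le a^2p_*^2y$. If $y\le2/K$, the claim holds because the sum is at most $2$. Otherwise, $t\ge c/2$ and $U'-t\ge U-c-w\ge yc/2$. Theorem~\ref{thm:pivot}, applied to $R\setminus\{j\}$, gives $\sum_{k\ne j}|\pi_k-u_k/U'|=O((yK)^{-0.1})$. Replacing $U'$ by $U$ and including the term $k=j$ adds at most $2u_j/U\le2/K$. Since $y\,(yK)^{-0.1}\le K^{-0.1}$, the claim follows.

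\emph{Conclusion.} Let $M_{j,k}=H_{j,k}(R)-\chi(p_*)u_ju_k/U$. By \eqref{eq:H}, \eqref{eq:time} and \eqref{eq:who},
\[
\sum_{k\in R}|M_{j,k}|=O(a^2u_jp_*^2K^{-0.1})=O(a^3K^{-0.1})\,D_j(R).
\]
The number $\chi(p_*)/U$ is non-negative and does not depend on $j$. So $H(R)-M$ is positive semidefinite, and $-g^\top H(R)g\le|g^\top Mg|$. Now apply \eqref{eq:schur}.
\end{proof}

\begin{lemma}
\label{lem:hessian}
There is an absolute constant $C_1$ such that, for any $K\ge1$, every $K$-flat agent satisfies
\[
z^\top\nabla^2F(q)\,z\le C_1a^3K^{-0.1}\sum_j\partial_jF(q)\,\frac{z_j^2}{q_j}\qquad\text{for all }q\in(0,1)^m,\ z\in\R^m .
\]
\end{lemma}

\begin{proof}
Both $D_j(R)$ and $H(R)$ are linear in $v$, so we can integrate Lemma~\ref{lem:budget} against $\nu$. The marginal values of $\min(\cdot,c)$ are non-decreasing in $c$. By \eqref{eq:small}, the budgets $c<Kw$ therefore account for at most a $1/K$ fraction of each $D_j(R)$. Using the first bound of Lemma~\ref{lem:budget} for these budgets and the second for the others, we get
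\[
-g^\top H(R)g\le\big(3a^3/K+O(a^3K^{-0.1})\big)\sum_{j\in R}D_j(R)g_j^2 .
\]
Take $g_j=z_j/q_j$, and let $R$ contain each $j$ independently with probability $q_j$. Since $F$ is multilinear, we have $\partial_j^2F=0$ and, for $j\ne k$,
\[
\E\big[\one[j\in R]\,D_j(R)\big]=q_j\,\partial_jF(q),\qquad\E\big[\one[j,k\in R]\,H_{j,k}(R)\big]=-q_jq_k\,\partial_j\partial_kF(q).
\]
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:concave}
With our choice of $K$, the function $V_i$ is concave for every $K$-flat agent $i$.
\end{lemma}

\begin{proof}
By continuity it suffices to consider points with all $x_j\in(0,1]$. For a direction $d$, let $q_j=\varphi(x_j)\in(0,1)$ and $z_j=\varphi'(x_j)d_j$. Then $\varphi''(x_j)d_j^2=-\frac{\lambda}{1-\lambda}\,z_j^2/q_j$. The chain rule and Lemma~\ref{lem:hessian} give
\[
d^\top\nabla^2V(x)\,d\le\Big(C_1a^3K^{-0.1}-\frac\lambda{1-\lambda}\Big)\sum_j\partial_jF(q)\,\frac{z_j^2}{q_j}.
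\]
This is at most $0$, because $\partial_jF\ge0$ and $C_1a^3K^{-0.1}\le\lambda$.
\end{proof}

\subsubsection{Running Time}

Say that a quantity is \emph{quickly computable} if, for every $\delta\in(0,1)$, it can be computed deterministically to additive error $\delta$ in time $\delta^{-1/2}$ times a polynomial in the input length, $a$ and $\log(1/\delta)$. Let $U_i=\sum_ju_{i,j}$.

\begin{lemma}
\label{lem:eval}
If $v_i(U_i)>0$, then $F_i(q)/v_i(U_i)$ is quickly computable for rational inputs $q\in[0,1]^m$.
\end{lemma}

\begin{proof}
Drop the index $i$, scale so that $v(U)=1$, and let $N=\lceil\sqrt{2(m+1)/\delta}\,\rceil$.

We first show how to compress a non-decreasing concave function $f:\{0,\dots,U\}\to[0,1]$. Cut the domain at $0$, $U$ and the powers of two. On $[2^l,2^{l+1}]$ the increments $f(z+1)-f(z)$ are non-increasing and lie in $[0,2^{-l}]$. Cut this interval after every $\lceil2^l/N\rceil$ steps, and also wherever $\lfloor N2^l(f(z+1)-f(z))\rfloor$ changes. This makes $O(N)$ cuts per interval, and they can be found by binary search. Within a piece the increments differ by at most $1/(N2^l)$, so linear interpolation between the cuts has error at most $1/N^2$. Round the values at the cuts down to multiples of $1/N^2$, and take the upper concave envelope of these points. The result is non-decreasing and concave, lies between $f-2/N^2$ and $f$, and has $O(N\log(2U))$ breakpoints of short bit length.

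Next, reveal the coins of Line 4 of Algorithm~\ref{alg:round} one item at a time, without revealing $P$. If $k$ of the first $j-1$ coins say ``keep'', then the next one does with probability
\[
\theta_{j,k}=\frac{\E[P^{k+1}(1-P)^{j-1-k}]}{\E[P^{k}(1-P)^{j-1-k}]} .
\]
This is an explicit rational number, because $\rho$ is a polynomial. Set $f_{m,k}=v$ and
\[
f_{j-1,k}(z)=(1-\theta_{j,k})f_{j,k}(z)+\theta_{j,k}\Big((1-q_j)f_{j,k+1}(z)+q_jf_{j,k+1}(\min(z+u_j,U))\Big).
\]
Then $F(q)=f_{0,0}(0)$. The recursion preserves monotonicity and concavity, and it does not increase uniform errors. We compute its $O(m^2)$ functions in order of decreasing $j$, and compress each one as it is produced. The final error is at most $2(m+1)/N^2\le\delta$, and the time is $N$ times a polynomial.
\end{proof}

We state the next lemma in a form that also covers Nash welfare.

\begin{lemma}
\label{lem:opt}
Let $W_1,\dots,W_r$, with $r\le n$, each be a sum of the functions $V_i$ over a set of $K$-flat agents that includes a non-zero valuation. Let $\eta_1,\dots,\eta_r$ be non-negative rational inputs that sum to $1$. Then
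\[
\Lambda(x)=\sum_l\eta_l\ln W_l(x)-\frac{\|x\|_2^2}{am}
\]
has a unique maximizer $x^*$ in $X$. The function $\Lambda$ has a polynomial Lipschitz constant, and both its values and $x^*$ are quickly computable. Moreover, $\textsc{Round}(x^*)$ can be sampled exactly in expected polynomial time.
\end{lemma}

\begin{proof}
In this proof, $\poly$ denotes a polynomial in $n$, $m$ and $a$. On $X$, Lines 2--4 of Algorithm~\ref{alg:round} give each agent her best item with probability at least $1/(4an)$. By subadditivity, this item is worth at least $v_i(U_i)/m$. So $V_i(x)\ge v_i(U_i)/\poly$. The first and second partial derivatives of $F_i$ are at most $v_i(U_i)$ in absolute value, and those of $\varphi$ are at most $\poly$ on $[1/(an),1]$. Hence the gradient and Hessian of $\ln W_l$ are bounded by $\poly$, whatever the scale of the valuations. By Lemma~\ref{lem:concave}, $\ln W_l$ is concave. So there is a known $M=\poly$ such that
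\[
-M\cdot I\preceq\nabla^2\Lambda(x)\preceq-\frac2{am}\cdot I\qquad\text{for all }x\in X .
\]

It follows that $x^*$ is unique, and that it is the fixed point of the map $x\mapsto\Pi_X(x+\nabla\Lambda(x)/M)$, which contracts distances by the factor $1-2/(amM)$. Here $\Pi_X$ is Euclidean projection onto a product of simplices, and it can be computed exactly. Each partial derivative of $F_i$ is a difference of two values of $F_i$. By Lemma~\ref{lem:eval} and the bounds above, $\Lambda$ and $\nabla\Lambda$ are therefore quickly computable. Iterate the map $\poly\cdot\log(2/\delta)$ times with error $\delta/\poly$ per step, keeping the iterates at points of $X$ of short bit length. This locates $x^*$ to within $\delta$, so $x^*$ is quickly computable.

To sample Lines 1 and 2 of Algorithm~\ref{alg:round}, take $m+1$ independent uniform numbers in $[0,1]$. Compare one of them with $S(x^*)$, and the one for item $j$ with the partial sums of $\varphi(x^*_{i,j})$ over $i$. These thresholds are $\poly$-Lipschitz in $x^*$, so they are quickly computable. In stage $s=1,2,\dots$, compute the thresholds to error $2^{-s}$, reveal $s$ bits of each uniform number, and stop if every comparison is decided. The outcome has exactly the required distribution. Stage $s$ is reached with probability $O(nm2^{-s})$, and it costs $2^{s/2}$ times a polynomial in $s$, $a$ and the input length. So the expected time is polynomial. Lines 3 and 4 are sampled exactly from the rational probabilities $\theta_{j,k}$.
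\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:truth}. For (ii), apply Lemma~\ref{lem:welfare} to an optimal solution of $\ICACP$. This gives $\sum_iY_i(x^*)\ge(1-\epsilon)\OPT_F$. For (iii), note that $\ln\sum_iY_i$ is the function $\Lambda$ of Lemma~\ref{lem:opt} with $r=1$ and $W_1=\sum_iV_i$. Algorithm~\ref{alg:mech} needs only one sample from each of at most $n+1$ such problems.
\end{proof}

\section{A Limit of Item-Wise Convex Rounding}
\label{sec:barrier}

We now prove Theorem~\ref{thm:barrier}. Fix an item-wise scheme and let $r=\E\phi(1)$. If there is one item and only one agent wants it, then the scheme obtains at most an $r$ fraction of the optimum. So it suffices to assume $r>0$ and show that $\ell=\lfloor\log_2n\rfloor$ is $O(K/r^3)$.

\paragraph{Instance Construction.}
We first find a scale at which the scheme is almost linear. Feasibility gives $\phi(1/k)\le1/k$ for every integer $1\le k\le n$. So the numbers $2^l\,\E\phi(2^{-l})$ for $l=0,\dots,\ell$ lie in $[0,1]$, and they are non-decreasing by concavity. Two consecutive ones differ by at most $1/\ell$. Hence some $s\in\{2^{-1},\dots,2^{-\ell}\}$ satisfies
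\begin{equation}
\label{eq:linear}
\E[2\phi(s)-\phi(2s)]\le2s/\ell .
\end{equation}
The quantity inside the expectation is always non-negative.

Consider an agent with budget $K$. There are $M=\lceil4K/r\rceil$ large items of utility $1$, and $N$ small items of utility $1/(4sN)$. She holds a fraction $b$ of each large item and a fraction $y\le2s$ of each small item. Let $B_b$ be the number of large items she receives. Given $\phi$, it has distribution $\mathrm{Bin}(M,\phi(b))$.

\paragraph{Analysis.}
As $N\to\infty$, her utility from the small items converges to $\phi(y)/(4s)$, which is at most $1/2$. Since $K$ and $B_b$ are integers, her expected value converges to
\[
V(b,y)=f(b)+\frac1{4s}\E\big[\phi(y)\,\one[B_b<K]\big],\qquad\text{where } f(b)=\E\min(B_b,K).
\]
As a limit of concave functions, $V$ is concave. Let $g(b)=V(b,2s)-f(b)$. We have $V(b,0)=f(b)$, and \eqref{eq:linear} gives $2V(b,s)\le2f(b)+g(b)+1/(2\ell)$.

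Let $D=\lceil16M/r\rceil=O(K/r^2)$. If $D>n$, then $\ell<D$ and we are done. Otherwise let $\delta=1/D$. Concavity gives $V(b-\delta,2s)+V(b+\delta,0)\le2V(b,s)$, and therefore
\[
g(b-\delta)-g(b)\le2f(b)-f(b-\delta)-f(b+\delta)+\frac1{2\ell}.
\]
Sum this over $b=\delta,2\delta,\dots,1-\delta$. Both sides telescope. The function $f$ is non-decreasing, $f(0)=0$, and $f(\delta)\le M\,\E\phi(\delta)\le M/D\le r/16$. So
\begin{equation}
\label{eq:tele}
g(0)-g(1-\delta)\le\frac r{16}+\frac D{2\ell}.
\end{equation}

On the other hand, $\phi(2s)\ge2s\phi(1)$, so
\[
g(0)-g(1-\delta)=\frac1{4s}\E\big[\phi(2s)\,\one[B_{1-\delta}\ge K]\big]\ge\frac12\E\big[\phi(1)\,\one[B_{1-\delta}\ge K]\big].
\]
The functions with $\phi(1)\ge r/2$ contribute at least $r/2$ to $\E\phi(1)$. For each of them, $\phi(1-\delta)\ge r/4$, so $B_{1-\delta}$ has conditional mean at least $K$. A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence $g(0)-g(1-\delta)\ge r/8$. Comparing with \eqref{eq:tele} gives $\ell\le8D/r=O(K/r^3)$. \qed

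\section{Applications}
\label{sec:apps}

\subsection{Asymmetric Nash Welfare Without Money}

We prove Theorem~\ref{thm:nash} by running the partial allocation mechanism of~\cite{CGG} on the lotteries $\textsc{Round}(x)$. The analysis follows theirs, with an adjustment for the factor $S(x)$.

\subsubsection{Mechanism Definition}

For the reported valuations, let $x^*$ maximize $\sum_k\eta_k\ln Y_k(x)$ over $X$. For each agent $i$, define
\[
\Lambda_{-i}(x)=\sum_{k\ne i}\eta_k\ln Y_k(x),\qquad\Delta_i=\max_{x\in X}\Lambda_{-i}(x)-\Lambda_{-i}(x^*)\ge0 .
\]
Draw an allocation from $\textsc{Round}(x^*)$. Independently of this draw, agent $i$ keeps her bundle with probability $e^{-\Delta_i/\eta_i}$, and otherwise receives nothing.

\subsubsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
With $Y_i$ computed from her true valuation, agent $i$ has expected value $e^{-\Delta_i/\eta_i}Y_i(x^*)$. Its logarithm, multiplied by $\eta_i$, is
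\[
\eta_i\ln Y_i(x^*)+\Lambda_{-i}(x^*)-\max_x\Lambda_{-i}(x).
\]
The last term does not depend on her report, and a truthful report maximizes the sum of the first two. So the mechanism is truthful in expectation.

Next we show that $\Delta_i\le\eta_i$. Fix $x\in X$ and let $y=2\langle x^*,x-x^*\rangle/(am)$. Optimality of $x^*$ gives $\sum_k\eta_k\langle\nabla V_k(x^*),x-x^*\rangle/V_k(x^*)\le y$. By Lemma~\ref{lem:concave}, it follows that $\sum_k\eta_kV_k(x)/V_k(x^*)\le1+y$. We also have $\ln S(x)-\ln S(x^*)\le-y$. Jensen's inequality now gives
\[
\Lambda_{-i}(x)-\Lambda_{-i}(x^*)\le(1-\eta_i)\Big(\ln\frac{1+y}{1-\eta_i}-y\Big)\le(1-\eta_i)\ln\frac1{1-\eta_i}\le\eta_i .
\]
So every agent keeps her bundle with probability at least $1/e$. Lemma~\ref{lem:welfare} and the choice of $x^*$ then give the claimed bound.

Finally, both $\sum_k\eta_k\ln Y_k$ and $\Lambda_{-i}/(1-\eta_i)$ have the form treated in Lemma~\ref{lem:opt}. So $\Delta_i$ is quickly computable. Computing it to error $\eta_i\delta$ gives the probability $e^{-\Delta_i/\eta_i}$ to error $O(\delta)$. Hence the final coins can be sampled exactly, in stages, as in that lemma.
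\end{proof}

\subsection{Utilitarian Welfare for Piecewise-Linear Valuations}

Kell and Sun~\cite{KS} obtain a $(1+\epsilon)4/3$-approximation for piecewise-linear functions in which every segment is at least one item long. For Theorem~\ref{thm:main} only the first segment matters: if it has length at least $Kw_i$, then the agent is $K$-flat. Solving for $\epsilon$ gives the following.

\begin{corollary}
\label{cor:pl}
Suppose it is publicly known that every $v_i$ is linear on $[0,w_i/\beta]$. This holds, for example, for budget-additive agents with bid-to-budget ratio at most $\beta$. Then there is a truthful-in-expectation mechanism that obtains a
\[
1-O\big(\beta^{1/40}\log^{1/4}n\big)
\]
fraction of the optimal welfare, in expected time polynomial in the input length and $1/\beta$.
\end{corollary}

Theorem~\ref{thm:main} also holds when each agent reports an explicit \emph{sum} of $K$-flat valuations, each with its own utilities. An example is an advertiser with several separately budgeted campaigns that can benefit from the same item. The reason is that Algorithm~\ref{alg:round} does not depend on the valuations. Lemma~\ref{lem:truth} uses no structure, and Lemmas~\ref{lem:welfare}, \ref{lem:concave} and~\ref{lem:eval}, as well as the bounds in the proof of Lemma~\ref{lem:opt}, apply term by term.

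\end{document}
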